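\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,url}

\newenvironment{proof}[1][Proof]
 {\begin{trivlist}\item[\hskip\labelsep{\bf #1.}]}
 {\hspace*{\fill}$\square$\end{trivlist}}

\def\inner#1#2{{\langle #1,#2\rangle}}
\def\bbR{\mathbb{R}}
\def\KL{\mathrm{KL}}
\def\dd{\mathrm{d}}
\def\eqdef{:=}
\def\supp{\mathrm{supp}}
\def\tr{\mathrm{tr}}
\def\calL{\mathcal{L}}
\def\calB{\mathcal{B}}
\def\calS{\mathcal{S}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Statistical realization of dually flat spaces:\\ One extra dimension suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence of an exponential family is a Bregman divergence.
The converse fails, because most convex functions are not cumulant functions.
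We prove that one additional sufficient statistic restores it.
On any relatively compact domain, every smooth $D$-dimensional Bregman divergence is exactly the KL divergence of a mixture-flat hypersurface in an exponential family of order $D+1$, and the distributions have moments of all orders.
If the generator is real analytic, the hypersurface can be placed in the interior of the natural parameter space.
Analyticity is necessary for this, and the order $D+1$ is optimal.
We also characterize the generators that can be realized on their whole convex domain.
An explicit inequality on the Hessian is necessary for a realization of any finite order, and sufficient for a realization of order $D+1$.
The results apply to mixture families, to self-concordant barriers and to the quantum relative entropy.
\end{abstract}

\sloppy

\noindent {\bf Keywords}: Dually flat space, Bregman generator, Curved exponential family, Embedding theorem, Compound Poisson distribution, Bernoulli factory, Monte Carlo Information Geometry.

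\section{Introduction}

We formulate the realization problem in~\S\ref{sec:problem}, review what is known about it in~\S\ref{sec:prior}, and state our results in~\S\ref{sec:results}.

\subsection{Bregman generators and their realizations}\label{sec:problem}

\begin{definition}[Generator]
A generator is a $C^2$ function $F$ on a nonempty open set $\Theta\subset\bbR^D$ such that $\nabla^2F\succ0$ and such that the Bregman divergence
\begin{equation}
B_F(\theta_1:\theta_2)\eqdef F(\theta_1)-F(\theta_2)-\inner{\theta_1-\theta_2}{\nabla F(\theta_2)}
\end{equation}
is positive for $\theta_1\neq\theta_2$.
\end{definition}

The last condition is automatic when $\Theta$ is convex.
We allow other domains so that the Legendre conjugate $F^*$, defined on $\nabla F(\Theta)$, is again a generator.
Every dually flat manifold is described locally by a generator, and $B_F$ is its canonical divergence~\cite{Amari}.

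Nielsen and Hadjeres~\cite{NH} replace the intractable generator of a statistical model by a random, tractable one.
Their method rests on the fact that Bregman algorithms need only a convex function.
They note that the points of a general dually flat space carry no statistical meaning, and accordingly separate \emph{parameter} divergences from \emph{statistical} divergences.
We ask how wide this gap is.
Does every Bregman geometry come from a model with a finite-dimensional sufficient statistic?

A nonzero $\sigma$-finite measure $\mu$ on $\bbR^d$ has the cumulant function $\Psi(\xi)\eqdef\log\int e^{\inner{\xi}{x}}\dd\mu(x)$ and the natural parameter space $\Xi\eqdef\{\Psi<\infty\}$.
The distributions $e^{\inner{\xi}{x}-\Psi(\xi)}\mu$, $\xi\in\Xi$, form an exponential family of order (at most) $d$, see~\cite{BN}.

\begin{definition}[Realization]
Let $U\subset\Theta$ be open and nonempty.
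A realization of order $d$ of $F$ over $U$ consists of such a measure $\mu$ and a map $\xi:U\to\Xi$ for which the distributions $P_\theta\eqdef e^{\inner{\xi(\theta)}{x}-\Psi(\xi(\theta))}\mu$ satisfy
\begin{equation}\label{eq:real}
\KL(P_{\theta_1}:P_{\theta_2})=B_F(\theta_2:\theta_1)\qquad\mbox{for all }\theta_1,\theta_2\in U.
\end{equation}
The realization is called interior if $\xi(U)$ lies in the interior of $\Xi$.
\end{definition}

Thus a realization is a curved exponential family~\cite{Efron}, with no regularity assumed of the map $\xi$.
Those that we construct have a special form.

\begin{definition}[Lift]
A lift of $F$ over $U$ consists of a measure $\mu$ on $\bbR^D\times\bbR$ and a function $H:U\to\bbR$ such that, for all $\theta\in U$,
\begin{equation}\label{eq:lift}
p(y,z;\theta)\eqdef\exp\big(\inner{\theta}{y}-H(\theta)z-F(\theta)\big)
\end{equation}
is a probability density with respect to $\mu$, with $E_\theta[y]=\nabla F(\theta)$ and $E_\theta[z]=0$.
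\end{definition}

Taking the expectation of a log-likelihood ratio shows that a lift is a realization of order $D+1$, with $\xi(\theta)=(\theta,-H(\theta))$.
It lies in the hypersurface $\{E[z]=0\}$, which is flat for the mixture connection.
By Jensen's inequality, it also gives the formula
\begin{equation}
F(\theta)=\min_{s\in\bbR}\ \log\int e^{\inner{\theta}{y}+sz}\,\dd\mu(y,z).
\end{equation}
Adding an affine term to $F$ only translates $y$ and rescales $\mu$, so it does not affect the existence or the regularity of a lift.

\subsection{Prior work}\label{sec:prior}

Banerjee et al.~\cite{Banerjee} established a bijection between regular exponential families and regular Bregman divergences.
It concerns realizations of order $D$, and requires $e^F$ to be the Laplace transform of a positive measure.
This already fails for $F(\theta)=\frac12\theta^2+\theta^4$.
See~\cite{TY} for a recent study of exponential families as Hessian manifolds.

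Lauritzen~\cite{Lauritzen} asked whether every Riemannian manifold with a symmetric $3$-tensor is a statistical model.
L\^e~\cite{Le} proved that every compact one can be immersed in the simplex of distributions on a sufficiently large finite set.
This is the closest result to ours.
It preserves the Fisher metric and the Amari-Chentsov tensor, which determine a divergence only to third order along the diagonal.
Eq.~\ref{eq:real} prescribes the divergence between all pairs of points, and no finite sample space achieves this even for $F(\theta)=\frac12\theta^2$ (Remark~\ref{rem:finite}).

Approximate and infinite-dimensional statements are also known.
Rescaled log-sum-exp functions approximate continuous convex functions on compact convex sets~\cite{CGP}.
Pressure functions of continuous potentials on a shift space can be nearly arbitrary convex functions~\cite{KQ}.
We know of no earlier exact realization of general generators in an exponential family of finite order.

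\subsection{Main results}\label{sec:results}

We write $U\Subset\Theta$ when $U$ is a nonempty open set with compact closure in $\Theta$.

\begin{theorem}[One extra dimension suffices]\label{thm:local}
Let $F$ be a $C^\infty$ generator on $\Theta\subset\bbR^D$, and let $U\Subset\Theta$.
Then $F$ has a lift over $U$ in which $H$ is real analytic and every $P_\theta$ has moments of all orders.
If $F$ is real analytic, the lift can moreover be chosen interior.
\end{theorem}

So every real analytic dually flat manifold is locally a mixture-flat hypersurface of an exponential family manifold, and its canonical divergence is the ambient KL divergence.

\begin{theorem}[Sharpness]\label{thm:sharp}
\begin{enumerate}
\item[(a)] A generator with an interior realization over $U$, of any order, is real analytic on $U$.
\item[(b)] If $F$ has a realization of order at most $D$ over $U$, then $e^F$ is a Laplace transform of a positive measure on $U$. For $F(\theta)=\frac12|\theta|^2+\theta_1^4$ this holds on no open set.
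\end{enumerate}
\end{theorem}

Over the whole domain there is exactly one obstruction.

\begin{definition}[Tame generator]
A generator $F$ is tame if there are $\theta_0\in\Theta$ and $A>0$ such that
\begin{equation}\label{eq:tame}
I+\nabla F(\theta)\nabla F(\theta)^\top\ \preceq\ e^{A(1+B_F(\theta:\theta_0))}\,\nabla^2F(\theta)\qquad\mbox{for all }\theta\in\Theta.
\end{equation}
\end{definition}

Adding an affine term to $F$ only changes the constant $A$.

\begin{theorem}[Realization over the whole domain]\label{thm:global}
For a $C^2$ generator $F$ on a convex open set $\Theta\subset\bbR^D$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ has a realization of some finite order over $\Theta$;
\item[(ii)] $F$ has a lift over $\Theta$, and hence a realization of order $D+1$;
\item[(iii)] $F$ is tame.
\end{enumerate}
\end{theorem}

For example, every strongly convex generator on $\bbR^D$ with a Lipschitz gradient is tame.
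The generator on $\bbR$ with $F''(\theta)=e^{-\theta^2}$ is not, since it grows only linearly.
Table~\ref{tab:types} collects the cases.

\begin{table}
\centering
\begin{tabular}{|l|l||l|}\hline
Generator & Domain & Realization\\ \hline\hline
$e^F$ is a Laplace transform & $\Theta$ & order $D$ (classical)\\
real analytic & $U\Subset\Theta$ & order $D+1$, interior\\
$C^\infty$ & $U\Subset\Theta$ & order $D+1$, all moments finite\\
$C^2$ and tame & convex $\Theta$ & order $D+1$, finite means\\
not tame & $\Theta$ & none of finite order\\ \hline
\end{tabular}
\caption{Exact realizations of a $D$-dimensional Bregman divergence as a KL divergence.\label{tab:types}}
\end{table}

\subsection{Paper organization}

In \S\ref{sec:tools} we reduce the construction of a lift to two equations for a positive measure, and recall Laplace's approximation.
In \S\ref{sec:local} we correct that approximation exactly, which proves Theorem~\ref{thm:local}.
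The correction is inspired by Bernoulli factories~\cite{KO}, and especially by the theorem of Nacu and Peres~\cite{NP} that ties analyticity to exponential tails of the sample size.
The obstructions are derived in \S\ref{sec:obstruct}.
In \S\ref{sec:global} we finish the proof of Theorem~\ref{thm:global} by exhausting a positive deficit in stages, an idea borrowed from Nash~\cite{Nash}.
Applications follow in \S\ref{sec:appl}, and perspectives in \S\ref{sec:concl}.

Unless stated otherwise, measures are positive. The letters $c,C,\delta$ denote positive constants that may change from line to line.

\section{Lifts from compound Poisson distributions}\label{sec:tools}

\subsection{Two equations for a lift}

Given a measure $\nu$ on $\bbR^D\times[0,\infty)$, with points $(y,n)$, and a function $H$, we write
\begin{equation}
\nu_\theta\eqdef e^{\inner{\theta}{y}-nH(\theta)}\,\nu .
\end{equation}
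One may think of $(y,n)$ as the sum and the size of a batch of observations, and of $\nu_\theta$ as the rate at which batches arrive.

\begin{lemma}[Poisson lift]\label{lem:poisson}
Suppose that for all $\theta\in U$,
\begin{equation}\label{eq:two}
\int\dd\nu_\theta=F(\theta)-H(\theta),\qquad \int n\,\dd\nu_\theta=1 .
\end{equation}
Then $F$ has a lift over $U$ with this function $H$.
If $n$ has all moments under $\nu_\theta$, then $P_\theta$ has all moments.
If $\int e^{\delta n}\dd\nu_\theta<\infty$ for some $\delta>0$, then $(\theta,-H(\theta))$ is interior to $\Xi$.
\end{lemma}

\begin{proof}
Let $\mu_0\eqdef\sum_{k\geq0}\nu^{*k}/k!$.
Then $e^{\inner{\theta}{y}-nH(\theta)}\mu_0=\sum_k\nu_\theta^{*k}/k!$ has mass $e^{F(\theta)-H(\theta)}$.
Its normalization is the compound Poisson law with intensity $\nu_\theta$, whose cumulants are the moments of $\nu_\theta$.
Put $z=n-1$, and let $\mu$ be $\mu_0$ in the coordinates $(y,z)$.
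Then Eq.~\ref{eq:lift} is a probability density and $E_\theta[z]=0$.

For $\theta'\in U$ let $X\eqdef\inner{\theta'-\theta}{y}-n(H(\theta')-H(\theta))$.
We have $\int e^X\dd\nu_\theta=F(\theta')-H(\theta')<\infty$, so the positive part of $X$ has all moments.
Taking $\theta'=\theta\pm\delta e_i$, we see that $y$ has a moment of order $k\geq 1$ under $\nu_\theta$ whenever $n$ does.
This proves the claim on moments, and shows that $\bar y\eqdef\int y\,\dd\nu_\theta$ exists.
Integrating $e^X\geq1+X$ and using Eq.~\ref{eq:two} gives $F(\theta')\geq F(\theta)+\inner{\theta'-\theta}{\bar y}$ for all $\theta'\in U$.
Hence $E_\theta[y]=\bar y=\nabla F(\theta)$.

Finally, $\Xi$ is the convex set of the points $(\theta',-s)$ with $\int e^{\inner{\theta'}{y}-ns}\dd\nu<\infty$.
It contains $(\theta',-s)$ whenever $\theta'\in U$ and $s\geq H(\theta')$.
By convexity, $(\theta,-s)$ is therefore interior to $\Xi$ for large $s$.
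If also $(\theta,-H(\theta)+\delta)\in\Xi$, then $(\theta,-H(\theta))$ lies strictly between an interior point and a point of $\Xi$, so it is interior.
\end{proof}

\subsection{Laplace's approximation}

\begin{lemma}[Large multiples of a generator are nearly cumulant functions]\label{lem:laplace}
Let $H$ be a generator on $\Theta$, and let $\beta\geq0$ be continuous with compact support in $\Theta$. For $N\geq1$ put
\begin{equation}\label{eq:uN}
u_N(\theta)\eqdef\Big(\frac{N}{2\pi}\Big)^{D/2}\int e^{-NB_H(\theta:x)}\,\beta(x)\sqrt{\det\nabla^2H(x)}\,\dd x .
\end{equation}
\begin{enumerate}
\item[(a)] The function $e^{NH}u_N$ is the Laplace transform of a finite, compactly supported measure.
\item[(b)] As $N\to\infty$, we have $u_N\to\beta$, $N^{-1/2}\nabla u_N\to0$ and $N^{-1}\nabla^2u_N\to0$, locally uniformly in $\Theta$.
\item[(c)] If $H$ and $\beta$ are $C^\infty$, then $u_N\to\beta$ locally uniformly with all derivatives.
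\end{enumerate}
\end{lemma}

This is the classical method of Laplace. Appendix~\ref{sec:app} contains the proof.

\section{Realization over a relatively compact domain}\label{sec:local}

Lemma~\ref{lem:laplace} will let us write $NF$ as the sum of a cumulant function, the Gaussian cumulant function $\frac12|\theta|^2$, and a small error $R$.
We shall estimate $R$ without bias from batches of Gaussian observations.
The estimators have to be nonnegative, and the mean number of observations must not depend on $\theta$.

Let $\gamma_t$ be the density of the normal distribution $N(0,tI)$ on $\bbR^D$.
Let $Q_tg\eqdef g*\gamma_t$ and $t_j\eqdef2^{-j}$.
Thus $Q_{t_j}g(\theta)$ is the expectation of $g$ at the mean of $2^j$ observations from $N(\theta,I)$.

In \S\ref{sec:signed} and \S\ref{sec:positive}, we fix $R\in C_c^\infty(\bbR^D)$ and a compact set $K$, possibly empty, near which $R$ is real analytic.
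Call a sequence of bounded continuous functions $(g_j)_{j\geq0}$ \emph{rapid} if
\begin{itemize}
\item $\|g_j\|_\infty=O(2^{-rj})$ for every $r$, and
\item $|g_j|\leq Ce^{-\delta2^j}$ on a fixed neighborhood of $K$, for some $C,\delta>0$.
\end{itemize}
Rapidity is preserved by linear combinations and by shifts of the index.
It is preserved by $g_j\mapsto\sum_{i\geq j}M^{i-j}|g_i|$ for any constant $M\geq1$.
It is also preserved by $g_j\mapsto Q_{s_j}g_j$ when $s_j=O(t_j)$, by the Gaussian tail bound, after shrinking the neighborhood of $K$.

\subsection{A signed expansion}\label{sec:signed}

\begin{lemma}[Signed Gaussian expansion]\label{lem:signed}
Let $\ell\geq1$ be an integer and $\epsilon>0$, and suppose that $\|R\|_{C^{2\ell+4}}\leq\epsilon$.
There is a rapid sequence $(\psi_j)$ with
\begin{equation}
R=\sum_{j\geq0}Q_{t_j}\psi_j,\qquad\|\psi_j\|_\infty\leq C_0\,\epsilon\,2^{-\ell j},
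\end{equation}
where $C_0$ depends only on $D$ and $\ell$.
\end{lemma}

\begin{proof}
Let $\calL\eqdef\partial_t+\frac12\Delta$, and let $\rho$ be a smooth, compactly supported function on $[0,1]\times\bbR^D$ with $\rho(0,\cdot)=R$.
Since $\frac{\dd}{\dd t}Q_t\rho(t,\cdot)=Q_t\calL\rho(t,\cdot)$, the expansion holds with
\begin{equation}\label{eq:psi}
\psi_0\eqdef\rho(1,\cdot),\qquad \psi_j\eqdef-\int_{t_j}^{2t_j}Q_{t-t_j}\calL\rho(t,\cdot)\,\dd t\quad(j\geq1).
\end{equation}
It therefore suffices to find $\rho$ with the following properties:
\begin{enumerate}
\item[(1)] $\calL\rho=O(t^r)$ uniformly in $x$, for every $r$;
\item[(2)] $\calL\rho=O(e^{-\delta/t})$ uniformly for $x$ near $K$;
\item[(3)] $|\rho(1,\cdot)|\leq C\epsilon$ and $|\calL\rho|\leq C\epsilon t^\ell$, with $C=C(D,\ell)$.
\end{enumerate}

Property~(1) holds exactly when
\begin{equation}\label{eq:jet}
\partial_t^l\rho(0,\cdot)=(-\Delta/2)^lR\qquad\mbox{for all }l\geq0 .
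\end{equation}
Borel's theorem on prescribed Taylor series~\cite[Theorem 1.2.6]{Hormander} gives a smooth, compactly supported $\rho_B$ satisfying Eq.~\ref{eq:jet}.

To obtain~(2), extend $R$ holomorphically to $\{x+iy: x\in V,\ |y|<r_0\}$, where $V$ is a neighborhood of $K$.
The function $h(x,y)\eqdef\mathrm{Re}\,R(x+iy)$ satisfies $(\Delta_x+\Delta_y)h=0$.
Let $\zeta(y)$ be a smooth cutoff supported in $\{|y|<r_0\}$ and equal to $1$ near $0$. Put
\[
\rho_A(t,x)\eqdef\int\zeta(y)h(x,y)\gamma_t(y)\,\dd y .
\]
This function is smooth on $[0,1]\times V$ and equals $R$ at $t=0$. Moreover,
\[
\calL\rho_A(t,x)=\frac12\int(\Delta_x+\Delta_y)(\zeta h)(x,y)\,\gamma_t(y)\,\dd y .
\]
The integrand vanishes for $y$ near $0$, so $\calL\rho_A=O(e^{-\delta/t})$ locally uniformly in $V$.
In particular $\rho_A$ satisfies Eq.~\ref{eq:jet} on $V$.
Choose $\chi\in C_c^\infty(V)$ equal to $1$ near $K$.
Then $\rho_\infty\eqdef\chi\rho_A+(1-\chi)\rho_B$ satisfies Eq.~\ref{eq:jet}, and hence~(1), and it satisfies~(2).
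If $K$ is empty, take $\rho_\infty=\rho_B$.

To obtain~(3), consider the Taylor polynomial $\rho_T\eqdef\sum_{l=0}^{\ell+1}\frac{t^l}{l!}(-\Delta/2)^lR$.
It satisfies~(3), because
\[
\calL\rho_T=-\frac{t^{\ell+1}}{(\ell+1)!}(-\Delta/2)^{\ell+2}R .
\]
Let $\omega$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $0<\tau<1$ put
\[
\rho\eqdef\rho_T+\omega(t/\tau)(\rho_\infty-\rho_T).
\]
This equals $\rho_\infty$ for small $t$, so it satisfies~(1) and~(2).
The difference $\rho_\infty-\rho_T$ is $t^{\ell+2}$ times a smooth, compactly supported function.
Hence $\calL(\rho-\rho_T)$ is bounded by $C_Rt^{\ell+1}$, with $C_R$ independent of $\tau$, and it vanishes for $t\geq\tau$.
Choosing $\tau\leq\epsilon/C_R$ gives~(3).
\end{proof}

\subsection{Positivity and constant mean sample size}\label{sec:positive}

\begin{lemma}[Gaussian factory]\label{lem:factory}
There are $k$ and $\epsilon>0$, depending only on $D$, such that if $\|R\|_{C^k}\leq\epsilon$, then some rapid sequence of \emph{nonnegative} functions $(\phi_j)$ satisfies
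\begin{equation}\label{eq:factory}
\sum_{j\geq0}Q_{t_j}\phi_j=\frac12+R,\qquad\sum_{j\geq0}2^j\,Q_{t_j}\phi_j=1\qquad\mbox{on }\bbR^D.
\end{equation}
\end{lemma}

\begin{proof}
Let $M\eqdef5\cdot3^{D/2}$. Choose $\ell$ with $2^\ell\geq2M$, and set $k=2\ell+4$ and $\epsilon=1/(20C_0)$.
With $\psi_j$ from Lemma~\ref{lem:signed}, put
\[
v_j\eqdef\sum_{i\geq j}M^{i-j}|\psi_i| .
\]
Then $v_j=|\psi_j|+Mv_{j+1}$ and $\|v_0\|_\infty\leq2C_0\epsilon=1/10$.
Let $\psi_j=v_j=0$ for $j<0$, and define the rapid sequence
\begin{equation}\label{eq:phi}
\phi_j\eqdef\tfrac12\,1_{[j=1]}+2v_j+Q_{t_j}(2\psi_{j-1}-3v_{j-1})+Q_{3t_j}(v_{j-2}-\psi_{j-2}).
\end{equation}

\emph{The identities.}
Write $a_j\eqdef Q_{t_j}\psi_j$ and $b_j\eqdef Q_{t_j}v_j$.
Since $2t_j=t_{j-1}$ and $4t_j=t_{j-2}$,
\[
Q_{t_j}\phi_j=\tfrac12\,1_{[j=1]}+(2b_j-3b_{j-1}+b_{j-2})+(2a_{j-1}-a_{j-2}).
\]
All series converge absolutely.
In the first sum of Eq.~\ref{eq:factory}, $b_j$ has coefficient $2-3+1=0$ and $a_j$ has coefficient $2-1=1$.
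In the second, $b_j$ has coefficient $2^j(2-6+4)=0$ and $a_j$ has coefficient $2^j(4-4)=0$.
The constant term contributes $\frac12$ and $1$, respectively.

\emph{Nonnegativity.}
We have $\phi_0=2v_0\geq0$ and $\phi_1\geq\frac12-5\|v_0\|_\infty\geq0$.
For $j\geq2$,
\[
\phi_j\geq-5\,Q_{t_j}v_{j-1}+M\,Q_{3t_j}v_{j-1}\geq0,
\]
because $\gamma_t\leq3^{D/2}\gamma_{3t}$ pointwise.
\end{proof}

\subsection{Assembling the lift}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $\chi\in C_c^\infty(\Theta)$ equal to $1$ near $\overline U$.
Choose a nonnegative $\beta\in C_c^\infty(\Theta)$ equal to $e^{-|\theta|^2/2}$ near $\supp\,\chi$.
Apply Lemma~\ref{lem:laplace} to $F$ and $\beta$.
The Laplace transform $Z_N=e^{NF}u_N$ extends to a positive, real analytic function on $\bbR^D$. Define
\begin{equation}\label{eq:H}
H\eqdef\frac1N\Big(\log Z_N+\frac{|\theta|^2}{2}\Big),\qquad
R\eqdef\chi\,N(F-H)=-\chi\Big(\log u_N+\frac{|\theta|^2}{2}\Big).
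\end{equation}
By Lemma~\ref{lem:laplace}(c), $R\to0$ in every $C^k$ norm.
Fix $N$ so large that Lemma~\ref{lem:factory} applies.
Take $K=\overline U$ if $F$ is real analytic, in which case $R$ is real analytic near $K$. Take $K=\emptyset$ otherwise.

For $m=2^j$ we have
\[
e^{m|\theta|^2/2}\,Q_{1/m}\phi_j(\theta)=\int e^{\inner{\theta}{mx}}\phi_j(x)\gamma_{1/m}(x)\,\dd x .
\]
A product of Laplace transforms is a Laplace transform.
Multiplying by $Z_N^m$, we conclude that $e^{N2^jH}Q_{t_j}\phi_j$ is the Laplace transform of a measure $\kappa_j$ on $\bbR^D$. Let
\[
\nu\eqdef\frac1N\sum_{j\geq0}\kappa_j\otimes\delta_{N2^j},
\]
where $\delta_a$ is the point mass at $a$.
Then $\nu_\theta$ gives mass $\frac1NQ_{t_j}\phi_j(\theta)$ to the set $\{n=N2^j\}$.
For $\theta\in U$, Eq.~\ref{eq:factory} reads
\[
\int\dd\nu_\theta=F(\theta)+\frac1{2N}-H(\theta),\qquad\int n\,\dd\nu_\theta=1 .
\]
Lemma~\ref{lem:poisson} gives a lift of $F+\frac1{2N}$, and hence of $F$.
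The sequence $(Q_{t_j}\phi_j)$ is rapid.
So $n$ has all moments under $\nu_\theta$, and it has an exponential moment when $\theta\in K$.
The remaining claims follow from Lemma~\ref{lem:poisson}.
\end{proof}

\begin{remark}[Monte Carlo generators can be corrected exactly]
Estimate the integral $Z_N$ by importance sampling from an iid sample $\calS$, with a proposal density bounded below on $\supp\,\beta$.
The logarithm $\tilde F_\calS$ of the estimate is the Monte Carlo generator of~\cite{NH} for the sufficient statistic $x\mapsto N\nabla F(x)$.
By the uniform law of large numbers, it converges almost surely to $\log Z_N$, locally uniformly with all derivatives.
For $N$ large, and then almost surely for $|\calS|$ large, the proof therefore works with the closed-form function $H=\frac1N(\tilde F_\calS+\frac12|\theta|^2)$.
The sampling error is absorbed by the base measure $\mu$.
\end{remark}

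\section{Obstructions to realization}\label{sec:obstruct}

\subsection{Normal form of a realization}\label{sec:normal}

Consider a realization of $F$ over $U$, and fix $\theta_0\in U$.
After a translation and the subtraction of an affine term, $\theta_0=0$ and $F=B_F(\cdot:0)$.
We make three reductions. None of them raises the order, changes a KL divergence, or destroys interiority.

First, replace $\mu$ by $P_0$ and $\xi$ by $\xi-\xi(0)$.
Second, project the statistic $x$ orthogonally onto the span of $\xi(U)$, so that $\xi(U)$ spans $\bbR^d$.
Since $\KL(P_a:P_b)$ is finite, $\inner{\xi(b)-\xi(a)}{x}$ is $P_a$-integrable for every $b$.
Hence the mean $m(a)\eqdef E_a[x]$ exists.
Third, translate $x$ so that $m(0)=0$, and project $\xi$ onto the span of the support of $\mu$.
Then $\mu$ is centered and is carried by no affine hyperplane.

\begin{lemma}[Linear structure]\label{lem:normal}
In this normal form there is a linear map $L:\bbR^d\to\bbR^D$ such that, for all $\theta\in U$,
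\begin{equation}\label{eq:normal}
\Psi(\xi(\theta))=F(\theta),\qquad L\xi(\theta)=\theta,\qquad m(\theta)=L^\top\nabla F(\theta).
\end{equation}
\end{lemma}

\begin{proof}
The first identity is $\KL(P_0:P_\theta)=B_F(\theta:0)$.
Eq.~\ref{eq:real} then becomes $\inner{\xi(b)-\xi(a)}{m(a)}=\inner{b-a}{\nabla F(a)}$.
Subtracting the case $b=0$ gives
\[
\inner{\xi(b)}{m(a)}=\inner{b}{\nabla F(a)}\qquad(a,b\in U).
\]
Choose $a_1,\ldots,a_D$ such that the $\nabla F(a_i)$ form a basis.
Define $L$ by $\inner{Le}{\nabla F(a_i)}=\inner{e}{m(a_i)}$ for $e\in\bbR^d$.
Then $L\xi(b)=b$. The last identity follows because the vectors $\xi(b)$ span $\bbR^d$.
\end{proof}

\subsection{Analyticity and order}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) In the interior of $\Xi$, the function $\Psi$ is real analytic, $\nabla^2\Psi\succ0$, and $\nabla\Psi$ is the mean~\cite{BN}.
By Eq.~\ref{eq:normal}, $e=\xi(\theta)$ solves the system
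\[
Le=\theta,\qquad\nabla\Psi(e)\perp\ker L .
\]
Its Jacobian in $e$ is invertible, because $L$ is onto and $\nabla^2\Psi\succ0$.
Near each point of $U$, the analytic implicit function theorem gives an analytic solution $e(\theta)$.
By convexity, every solution minimizes $\Psi$ on $\{e: Le=\theta\}$.
So $F(\theta)=\Psi(\xi(\theta))=\Psi(e(\theta))$ is analytic.

(b) If $d\leq D$, the surjection $L$ is invertible, and $F=\Psi\circ L^{-1}$ on $U$.
Thus $e^F$ is a Laplace transform, and this remains true when the normalization of $F$ is undone.
A Laplace transform that is finite on a ball extends holomorphically to the tube over that ball, and is bounded on each fiber $\theta+i\bbR^D$.
For $F=\frac12|\theta|^2+\theta_1^4$, however, $\mathrm{Re}\,F(\theta+ise_1)\to+\infty$ as $s\to\infty$.
\end{proof}

\begin{remark}[Finite sample spaces]\label{rem:finite}
Distributions on a finite set with finite mutual KL divergences lie in an exponential family with finitely supported $\mu$.
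In normal form, $\Psi$ is then analytic on $\bbR^d$, coercive, and of linear growth.
By the proof of~(a), $F$ is the restriction of $\theta\mapsto\min_{Le=\theta}\Psi(e)$, which is analytic on $\bbR^D$ and of linear growth.
This excludes $F=\frac12|\theta|^2$ on every open set.
\end{remark}

\subsection{Tameness is necessary}

\begin{lemma}[Realizable generators are tame]\label{lem:necessary}
If $F$ has a realization of finite order over $\Theta$, then $F$ is tame.
\end{lemma}

\begin{proof}
Use the normal form.
For every unit vector $e$ we have $\mu\{\inner{e}{x}>0\}>0$.
By compactness of the sphere, $\mu\{\inner{e}{x}>c\}>c$ for some $c$ independent of $e$.
Hence $\Psi(\xi)\geq c|\xi|+\log c$, and so $|\xi(\theta)|\leq C(1+F(\theta))$.

Choose a ball $\calB$ such that the restriction of $\mu$ to $\calB$ is carried by no affine hyperplane.
On $\calB$, the log-density $l_\theta(x)\eqdef\inner{\xi(\theta)}{x}-F(\theta)$ is at least $-C(1+F(\theta))$.
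Taylor's formula for the exponential gives
\begin{eqnarray*}
B_F(b:a)&=&\int\big(e^{l_b}-e^{l_a}-e^{l_a}(l_b-l_a)\big)\dd\mu
\ \geq\ \frac12\int_\calB e^{\min(l_a,l_b)}(l_b-l_a)^2\,\dd\mu\\
&\geq&c\,e^{-C(1+F(a)+F(b))}\Big(|\xi(b)-\xi(a)|^2+(F(b)-F(a))^2\Big).
\end{eqnarray*}
The last step holds because $(v,v_0)\mapsto\int_\calB(\inner{v}{x}-v_0)^2\dd\mu$ is a positive definite quadratic form.
By Eq.~\ref{eq:normal}, $|b-a|\leq\|L\|\,|\xi(b)-\xi(a)|$.
Put $b=a+hv$, divide by $h^2$, and let $h\to0$. This yields Eq.~\ref{eq:tame}.
\end{proof}

\section{Realization over the whole domain}\label{sec:global}

In this section $\Theta$ is convex and $F$ is tame.
We subtract an affine term so that $F=B_F(\cdot:\theta_0)\geq0$.
Near the boundary of $\Theta$, no single value of $N$ need be large enough for Laplace's approximation.
We therefore use infinitely many values, and let $H$ change at each stage.
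The first equation in Eq.~\ref{eq:two} will hold exactly at all stages, while the deficit in the second tends to zero.

\begin{definition}[Partial lift]
A partial lift consists of a finite, compactly supported measure $\nu$ on $\bbR^D\times[0,\infty)$ and a function $H\in C^2(\Theta)$ such that:
\begin{enumerate}
\item[(P1)] $\int\dd\nu_\theta=F(\theta)-H(\theta)$ on $\Theta$, and $\sup_\Theta(F-H)<1$;
\item[(P2)] the deficit $w(\theta)\eqdef1-\int n\,\dd\nu_\theta$ satisfies $\inf_\Theta w>0$;
\item[(P3)] $I+\nabla H\nabla H^\top\preceq\Gamma\,\nabla^2H$ on $\Theta$, where $\Gamma\eqdef e^{A(1+F)}$ for some $A>0$.
\end{enumerate}
\end{definition}

Tameness says precisely that $\nu=0$, $H=F$ is a partial lift.

\begin{lemma}[One stage]\label{lem:stage}
Let $(\nu,H)$ be a partial lift with deficit $w$, and let $K\subset\Theta$ be compact and nonempty.
There is a partial lift $(\nu',H')$ with $\nu'\geq\nu$ and $H'\leq H$ whose deficit satisfies $w'\leq\frac23w$ on $K$.
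\end{lemma}

\begin{proof}
Choose a continuous function $\sigma_*:\Theta\to[0,\frac12]$ with compact support and equal to $\frac12$ on $K$.
Apply Lemma~\ref{lem:laplace} to $H$ and $\beta\eqdef w\sigma_*e^{-\sigma_*}$.
Let $\kappa_N$ be the measure with Laplace transform $e^{NH}u_N$.
We shall take
\[
\nu'=\nu+\frac1N\,\kappa_N\otimes\delta_N,\qquad H'=H-\frac{\sigma_N}{N},
\]
for a large $N$ and a suitable function $\sigma_N$.
Constants below are independent of $N$ and $\theta$.

With $S=\nabla^2H(\theta)$, write $\|v\|_\theta\eqdef|S^{-1/2}v|$ for a vector $v$, and $\|T\|_\theta\eqdef\|S^{-1/2}TS^{-1/2}\|$ for a matrix $T$.
By~(P3),
\begin{equation}\label{eq:norms}
\|v\|_\theta^2\leq\Gamma|v|^2,\qquad\|\nabla H\|_\theta^2\leq\Gamma .
\end{equation}

\emph{Step 1: The tails of $u_N$.}
Choose $r>0$ such that the closed $r$-neighborhood $K'$ of $\supp\,\beta$ lies in $\Theta$.
Let $x\in\supp\,\beta$ and $\theta\notin K'$.
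The convex function $B_H(\cdot:x)$ vanishes at $x$, and is bounded below by a positive constant on the sphere of radius $r$ around $x$.
Hence $B_H(\theta:x)\geq c|\theta-x|\geq cr$. By~(P1),
\[
1+F(\theta)\leq2+H(\theta)\leq B_H(\theta:x)+C(1+|\theta-x|)\leq C\,B_H(\theta:x).
\]
Differentiating Eq.~\ref{eq:uN} and using Eq.~\ref{eq:norms}, we obtain
\begin{equation}\label{eq:tails}
u_N+\|\nabla u_N\|_\theta+\|\nabla^2u_N\|_\theta\leq CN^{2+D/2}\,\Gamma\,e^{-cN(1+F)}\qquad\mbox{on }\Theta\setminus K' .
\end{equation}
The right-hand side tends to zero uniformly, even after multiplication by any fixed power of $\Gamma$.
Together with Lemma~\ref{lem:laplace}(b), this shows that $u_N\to\beta$ uniformly on $\Theta$.

\emph{Step 2: Solving for $\sigma_N$.}
The identity in~(P1) for $(\nu',H')$ is equivalent to
\begin{equation}\label{eq:implicit}
\Phi_N(\theta,\sigma_N(\theta))=u_N(\theta),\qquad
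\Phi_N(\theta,\sigma)\eqdef e^{-\sigma}\Big(\sigma-\int N(e^{n\sigma/N}-1)\,\dd\nu_\theta\Big).
\end{equation}
The variable $n$ is bounded on $\supp\,\nu$, and $\nu_\theta$ has mass less than $1$.
So $\Phi_N$ and its first two $\sigma$-derivatives converge to those of $w(\theta)\sigma e^{-\sigma}$, uniformly on $\Theta\times[0,\frac34]$.
By~(P2), for large $N$ we have $\partial_\sigma\Phi_N\geq c$ on this set, and
\[
\Phi_N(\theta,0)=0<u_N(\theta)<\Phi_N(\theta,\tfrac34).
\]
Hence Eq.~\ref{eq:implicit} has a unique solution $\sigma_N(\theta)\in(0,\frac34)$.
It is $C^2$, satisfies $\sigma_N\leq Cu_N$, and converges uniformly to $\sigma_*$.
The new deficit is
\[
w'=1-\int ne^{n\sigma_N/N}\dd\nu_\theta-u_Ne^{\sigma_N},
\]
which converges uniformly to $w(1-\sigma_*)$.
For large $N$, we get~(P1), (P2), and $w'\leq\frac23w$ on $K$.

\emph{Step 3: Property~(P3) persists.}
Differentiating $\nu_\theta$ once or twice in $\theta$ multiplies it by
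\[
y-n\nabla H\qquad\mbox{or}\qquad(y-n\nabla H)(y-n\nabla H)^\top-n\nabla^2H .
\]
By Eq.~\ref{eq:norms}, both factors have norm at most $C\Gamma$ on $\supp\,\nu$.
Since $N(e^{n\sigma/N}-1)\leq C\sigma$, it follows that
\[
\|\nabla_\theta\Phi_N\|_\theta+\|\nabla_\theta^2\Phi_N\|_\theta\leq C\Gamma\sigma,\qquad
\|\nabla_\theta\partial_\sigma\Phi_N\|_\theta\leq C\Gamma,\qquad|\partial_\sigma^2\Phi_N|\leq C .
\]
Differentiating Eq.~\ref{eq:implicit} now gives
\begin{eqnarray*}
\|\nabla\sigma_N\|_\theta&\leq&C\big(\|\nabla u_N\|_\theta+\Gamma u_N\big),\\
\|\nabla^2\sigma_N\|_\theta&\leq&C\big(\|\nabla^2u_N\|_\theta+\Gamma u_N+\Gamma\|\nabla\sigma_N\|_\theta+\|\nabla\sigma_N\|_\theta^2\big).
\end{eqnarray*}
On $K'$, where $\Gamma$ is bounded, apply Lemma~\ref{lem:laplace}(b). Off $K'$, apply Eq.~\ref{eq:tails}.
We find that $\|\nabla\sigma_N\|_\theta=o(\sqrt N)$ and $\|\nabla^2\sigma_N\|_\theta=o(N)$, uniformly on $\Theta$.
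Thus, for large $N$, $\nabla^2H'\succeq\frac12\nabla^2H$ and
\[
I+\nabla H'\nabla H'^\top\preceq2(I+\nabla H\nabla H^\top)+\nabla^2H\preceq3\Gamma\,\nabla^2H\preceq6\Gamma\,\nabla^2H' .
\]
This is~(P3) with $A+2$ in place of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
A lift is a realization, so (ii) implies (i). Lemma~\ref{lem:necessary} shows that (i) implies (iii).

Assume (iii), and let $K_1\subset K_2\subset\cdots$ be nonempty compact sets with union $\Theta$.
Starting from $(0,F)$, apply Lemma~\ref{lem:stage} to $K_1,K_2,\ldots$ in turn.
We obtain partial lifts $(\nu^{(j)},H_j)$ whose deficits tend to zero pointwise.
The measures $\nu^{(j)}$ increase to a measure $\nu$, and the functions $H_j$ decrease to a function $H\geq F-1$.
Since $n\geq0$, the measures $e^{\inner{\theta}{y}-nH_j(\theta)}\nu^{(j)}$ increase to $\nu_\theta$.
Monotone convergence gives both identities of Eq.~\ref{eq:two} on $\Theta$, and Lemma~\ref{lem:poisson} gives (ii).
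\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Mixture families}

Exponential and mixture families are the two standard sources of dually flat spaces, and they are treated separately in~\cite{NH}.
As far as the KL divergence is concerned, the second is contained in the first.

\begin{corollary}[Mixture families are exponential hypersurfaces]
Let $p_0,\ldots,p_D$ be linearly independent probability densities on any measure space.
Let $m_\eta=\sum_i\eta_ip_i$, with $\eta$ in a compact subset of the open simplex.
There are distributions $P_\eta$, interior to one exponential family of order $D+1$, such that $\KL(P_\eta:P_{\eta'})=\KL(m_\eta:m_{\eta'})$ for all $\eta,\eta'$.
\end{corollary}

\begin{proof}
Fix $\bar\eta$ in the open simplex, and let $G(\eta)\eqdef\KL(m_\eta:m_{\bar\eta})$.
This is a generator, and $\KL(m_\eta:m_{\eta'})=B_G(\eta:\eta')$, see~\cite{Amari}.
The ratio $m_\eta/m_{\bar\eta}$ is a convex combination of the numbers $\eta_i/\bar\eta_i$.
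For complex $\eta$ near a point of the open simplex, it therefore stays in a compact subset of the right half-plane.
So $G$ is real analytic in the weights.
Its conjugate $F=G^*$ is a real analytic generator on the range of $\nabla G$, with $B_F(\nabla G(\eta'):\nabla G(\eta))=B_G(\eta:\eta')$.
Apply Theorem~\ref{thm:local} to $F$.
\end{proof}

\subsection{Generators from optimization and quantum information}

\begin{corollary}[Self-concordant barriers]
Every self-concordant barrier $F$ on a bounded convex open set $\Theta\subset\bbR^D$ has a realization of order $D+1$ over all of $\Theta$.
\end{corollary}

\begin{proof}
By definition, $\nabla F\nabla F^\top\preceq\vartheta\nabla^2F$, where $\vartheta$ is the barrier parameter.
The open unit ellipsoid of $\nabla^2F(\theta)$ around $\theta$ lies in $\Theta$~\cite{NN}, so $I\preceq\mathrm{diam}(\Theta)^2\,\nabla^2F$.
Thus $F$ is tame.
\end{proof}

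\begin{corollary}[Quantum relative entropy]
For every $k\geq2$ there is a map $\varrho\mapsto P_\varrho$, from the positive definite $k\times k$ density matrices to a classical exponential family of order $k^2$, such that
\[
\KL(P_\varrho:P_{\varrho'})=\tr\,\varrho(\log\varrho-\log\varrho')\qquad\mbox{for all }\varrho,\varrho' .
\]
\end{corollary}

\begin{proof}
Let $\Theta$ be the space of traceless Hermitian matrices with the trace inner product, so that $D=k^2-1$.
Put $F(\theta)=\log\tr\,e^\theta$ and $\varrho_\theta=e^{\theta-F(\theta)}$.
The relative entropy of $\varrho_a$ with respect to $\varrho_b$ is $B_F(b:a)$.
We have $|\nabla F|\leq1$ and $B_F(\theta:0)=F(\theta)-\log k$.

The eigenvalues of $\theta$ are at most $F(\theta)$ and sum to zero.
So the eigenvalues $\lambda_i$ of $\varrho_\theta$ are at least $e^{-kF(\theta)}$.
For $V\in\Theta$ put $W=V-\tr(\varrho_\theta V)I$. In an eigenbasis of $\varrho_\theta$, Duhamel's formula gives
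\[
\nabla^2F(\theta)[V,V]=\sum_{i,j}|W_{ij}|^2\int_0^1\lambda_i^s\lambda_j^{1-s}\,\dd s\ \geq\ e^{-kF(\theta)}\,\tr\,W^2\ \geq\ e^{-kF(\theta)}\,\tr\,V^2 .
\]
Thus $F$ is tame, and Theorem~\ref{thm:global} applies.
\end{proof}

The map $\varrho\mapsto P_\varrho$ is not asserted to be affine, so the corollary makes no claim about quantum measurements.

\section{Conclusion and perspectives}\label{sec:concl}

On a convex domain, the least order of an exponential family that realizes a $D$-dimensional Bregman divergence is $D$, $D+1$ or $\infty$.
The last case occurs exactly when Eq.~\ref{eq:tame} fails (Theorem~\ref{thm:global}).
Locally, the dually flat spaces that embed in the interior of an exponential family with their divergence preserved are exactly the real analytic ones (Theorems~\ref{thm:local} and~\ref{thm:sharp}).
Hence any Bregman algorithm with a smooth generator and data in a compact part of its domain computes KL divergences of an actual statistical model.

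One question remains open.
Over the whole domain our construction guarantees only finite means, whereas over relatively compact domains it gives all moments, and interiority in the analytic case.
We do not know whether every tame smooth generator has a lift over all of $\Theta$ with all moments finite, or whether every tame analytic generator has an interior one.

\appendix

\section{Proof of Laplace's approximation}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
Part~(a) holds because $H(\theta)-B_H(\theta:x)=H(x)+\inner{\nabla H(x)}{\theta-x}$ is affine in $\theta$, with slope bounded for $x\in\supp\,\beta$.

For~(b) and~(c), let $\theta$ range over a closed ball of radius $r$ such that the concentric closed ball $\calB$ of radius $3r$ lies in $\Theta$.
Multiply $\beta$ by a smooth cutoff that is supported in the interior of $\calB$ and equals $1$ on the ball of radius $2r$.
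On the discarded part we have $B_H(\theta:x)\geq c$, so its contribution to $u_N$ and to the derivatives in question is exponentially small.

Write $b=\beta\sqrt{\det\nabla^2H}$ and substitute $x=\theta+v/\sqrt N$. Then
\begin{equation}\label{eq:subst}
u_N(\theta)=(2\pi)^{-D/2}\int e^{-v^\top M(\theta,v/\sqrt N)\,v}\ b(\theta+v/\sqrt N)\,\dd v,\qquad
M(\theta,h)\eqdef\int_0^1s\,\nabla^2H(\theta+sh)\,\dd s .
\end{equation}
We have $M\succeq cI$ wherever the integrand is nonzero, and $M(\theta,0)=S/2$ with $S=\nabla^2H(\theta)$.
The integrand converges uniformly in $\theta$ and locally uniformly in $v$, and it is dominated by $Ce^{-c|v|^2}$.
So $u_N\to b/\sqrt{\det S}=\beta$ uniformly.
In the smooth case, each $\theta$-derivative of order $k$ of the integrand converges in the same way, and is dominated by $C(1+|v|)^{2k}e^{-c|v|^2}$. This proves~(c).

For the rest of~(b), differentiate Eq.~\ref{eq:uN} before substituting.
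Put $g=\sqrt N(\nabla H(x)-\nabla H(\theta))$.
Then $N^{-1/2}\nabla u_N$ and $N^{-1}\nabla^2u_N$ are given by Eq.~\ref{eq:subst} with the additional factors $g$ and $gg^\top-S$, respectively.
We have $|g|\leq C|v|$ and $g\to Sv$.
The limits are therefore $\beta(\theta)E[Sv]$ and $\beta(\theta)E[Svv^\top S-S]$, with $v\sim N(0,S^{-1})$.
Both vanish.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Amari} S.-i. Amari. \emph{Information Geometry and Its Applications}. Springer, 2016.

\bibitem{Banerjee} A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. \emph{Journal of Machine Learning Research}, 6:1705--1749, 2005.

\bibitem{BN} O. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem{CGP} G. C. Calafiore, S. Gaubert and C. Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 31, 2020.

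\bibitem{Efron} B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Annals of Statistics}, 3:1189--1242, 1975.

\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

\bibitem{KO} M. S. Keane and G. L. O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4:213--219, 1994.

\bibitem{KQ} T. Kucherenko and A. Quas. Flexibility of the pressure function. \emph{Communications in Mathematical Physics}, 395, 2022.

\bibitem{Lauritzen} S. L. Lauritzen. Statistical manifolds. In \emph{Differential Geometry in Statistical Inference}, IMS Lecture Notes, volume 10, 1987.

\bibitem{Le} H. V. L\^e. Monotone invariants and embeddings of statistical manifolds. In \emph{Advances in Deterministic and Stochastic Analysis}, pages 231--254. World Scientific, 2007. arXiv:math/0506163.

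\bibitem{NP} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15:93--115, 2005.

\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics}, 60:383--396, 1954.

\bibitem{NN} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{NH} F. Nielsen and G. Hadjeres. Monte Carlo Information Geometry: The dually flat case. arXiv:1803.07225, 2018.

\bibitem{TY} K. Tojo and T. Yoshino. Equivalence on exponential families as Hessian manifolds and classification of exponential families of order 1 with constant Hessian sectional curvature. arXiv:2609.14562, 2026.

\end{thebibliography}

\end{document}
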